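\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gh}{\widehat g_T}
\newcommand{\err}{\mathrm{err}_T}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of Consistency for Nonparametric\\ Link Prediction in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the kernel link predictor of Sarkar, Chakrabarti
and Jordan is consistent. The proof combines a second moment bound with a count
of how often the current state of the network has occurred before. It uses no
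mixing coefficients, classification of states, stationary distribution or
ergodic theorem. Under the original hypotheses it gives an explicit error bound,
which holds for all query pairs at once and does not depend on the transition
probabilities. We also prove weak convergence of the estimator, by a direct
martingale computation in place of Stein's method.
\end{abstract}

\section{Introduction}

A dynamic network is observed as a sequence of graphs, and the link prediction
problem asks which edges the next graph will contain. Sarkar, Chakrabarti and
Jordan~\citep{SCJ12,SCJ} treat this as a problem of kernel regression. They
describe a pair of nodes by its own features and those of its neighborhood, and
they estimate its chance of linking by averaging the outcomes of similar pairs
in the past. Their main theorem~\citep[Theorem~5.2]{SCJ} says that this estimate
is consistent when the number of nodes is fixed, the number of snapshots grows,
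and the bandwidth tends to zero at any rate.

The difficulty is that the Markov chain of graphs is arbitrary. It may have
transient states, several closed classes and periodic behavior. The query is
also random, since it is read from the latest graphs. The proof in~\citep{SCJ}
conditions on the class that the chain enters and on the time of entry. It then
controls means and variances through geometric ergodicity and strong mixing,
with a further argument for periodic classes. This takes seven supporting
lemmas.

Our starting point is that the numerator and denominator of the estimator need
not be shown to converge. The error is essentially a martingale divided by the
number of past examples that match the query. After $T$ steps the martingale has
size $O(\sqrt T)$, so we only need a lower bound on the number of matches. We get
it by adapting an averaging argument of Norris, Peres and Zhai~\citep{NPZ}.

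This note makes two contributions.

(1) \emph{An elementary proof of consistency:} We prove the theorem from the
Markov property, orthogonality of martingale differences and Markov's
inequality. No limit theorem is invoked. The proof also gives a rate that is
uniform over all chains on a given state space.

(2) \emph{Weak convergence without Stein's method:} We recover the normal limit
of~\citep[Proposition~7.1]{SCJ} for a fixed query, under a weaker bandwidth
condition. For a query that moves with the chain, we show that a mixture of
normal laws takes its place.

Section~\ref{sec:model} recalls the model and the estimator, and
Section~\ref{sec:consistency} contains the whole proof of consistency.
Section~\ref{sec:tools} develops two tools that are used only for the weak
convergence result of Section~\ref{sec:weak}. Earlier work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:conc} concludes.

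\section{The Model and the Estimator}
\label{sec:model}

We observe directed graphs $G_t$ on a fixed set of $n$ nodes. Write $Y_t(i,j)$
for the indicator of the edge $i\to j$ in $G_t$. Features are computed from a
window of $p$ graphs. We start the clock when the first window is complete, so
that time $p$ in~\citep{SCJ} is time $0$ here. Sums over $t<T$ begin at $t=0$.

\subsection{The Model}

Let the state $X_t$ consist of the last $p+1$ graphs up to $G_t$ (the initial
$p$ graphs when $t=0$), and let $\F_t=\sigma(X_0,\dots,X_t)$. As
in~\citep[Section~5]{SCJ}, $(X_t)$ is a time-homogeneous Markov chain on a finite
set. We write $m$ for the number of states and $P$ for the transition matrix.
The initial law is arbitrary.

The state $X_t$ determines the features $\psi_t(i,j)=(s_t(i,j),d_t(i))$ of every
pair. Here $s_t(i,j)$ describes the pair itself, and the \emph{datacube} $d_t(i)$
is a table of counts describing the neighborhood of $i$. The features take
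finitely many values, and the model states that
\begin{equation}\label{eq:model}
\PP\bigl(Y_{t+1}(i,j)=1\mid\F_t\bigr)=g(\psi_t(i,j))
\end{equation}
for an unknown function $g$ with values in $[0,1]$. Different edges need not be
conditionally independent.

Let $A_t$ be the set of pairs used for training and prediction at time $t$. It
may consist of all pairs, or of those $(i,j)$ with $j$ in the neighborhood of
$i$. We only require that $X_t$ determine it.

\subsection{The Estimator}

For feature values $x=(s,Q)$ and $y=(s',Q')$, the kernel is
\[
\Gamma_T(x,y)=e^{-D(Q,Q')/b_T}
\bigl(\ind\{s=s'\}+\zeta_T\,\ind\{\|s-s'\|_1=1\}\bigr),
\]
where $D$ is a distance between datacubes and $b_T>0$, $\zeta_T\ge0$ are
bandwidths. The estimator is
\begin{equation}\label{eq:est}
\gh(x)=\frac{\sum_{t<T}\sum_{(i,j)\in A_t}\Gamma_T(x,\psi_t(i,j))\,Y_{t+1}(i,j)}
{\sum_{t<T}\sum_{(i,j)\in A_t}\Gamma_T(x,\psi_t(i,j))},
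\end{equation}
defined when the denominator is positive. This is Equation~(1)
of~\citep{SCJ}, after cancelling a normalizing factor. The choice $\zeta_T=0$
gives the estimator of their Theorem~5.2, and $\zeta_T>0$ gives the one they call
$\tilde g_T$. We treat both together.

Let $\Delta>0$ be the least distance between distinct datacubes, and put
$\delta_T=\max(e^{-\Delta/b_T},\zeta_T)$. All we use about the kernel is that
\begin{equation}\label{eq:kernel}
\Gamma_T(x,x)=1,\qquad 0\le\Gamma_T(x,y)\le\delta_T\quad\text{for }y\ne x .
\end{equation}

\noindent\textsc{Remarks.}
Summing over $j$ in~\eqref{eq:est} gives the form of the estimator written
in~\citep{SCJ} with counts $\eta_{i,t+1}(s)$ and $\eta^+_{i,t+1}(s)$. These count
pairs $(i,j)$ with first endpoint $i$, as they do in the derivation
in~\citep[Section~2]{SCJ12} and the proof of~\citep[Lemma~5.4]{SCJ}.
Appendix~\ref{app:counts} shows why this reading is needed.

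That $\Delta$ is positive is also used in~\citep[Equation~(7) and
Lemma~5.3]{SCJ}. If a convention for degenerate cells puts two datacubes at
distance zero, we identify them. This leaves the estimator unchanged, and $g$
stays well defined by the Lipschitz condition
of~\citep[Assumption~1]{SCJ}. We have no other use for that condition.

\section{Consistency of the Kernel Estimator}
\label{sec:consistency}

Let $\nu_t(x)$ be the number of pairs in $A_t$ with features $x$, and let
$\nu_t^+(x)$ be the number of these that are linked at time $t+1$. Define
\[
\xi_t(x)=\nu_t^+(x)-g(x)\nu_t(x),\qquad
M_T(x)=\sum_{t<T}\xi_t(x),\qquad
L_T(x)=\sum_{t<T}\nu_t(x),
\]
and put $r_T=T^{-1/2}+\delta_T$. We first bound the error in terms of the number
$L_T(x)$ of exact matches.

\begin{lem}\label{lem:error}
Let $U_T=\max_x|M_T(x)|+n^2T\delta_T$. If $L_T(x)>0$, then $\gh(x)$ is defined
and $|\gh(x)-g(x)|\le U_T/L_T(x)$. Moreover, $\E U_T\le n^2Tr_T$.
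\end{lem}

\begin{proof}
Subtract $g(x)$ from~\eqref{eq:est} and separate the terms with
$\psi_t(i,j)=x$. There are at most $n^2T$ other terms, each of weight at most
$\delta_T$ by~\eqref{eq:kernel}. Hence
\begin{equation}\label{eq:ratio}
\gh(x)-g(x)=\frac{M_T(x)+\alpha}{L_T(x)+\beta},
\qquad |\alpha|\le\beta\le n^2T\delta_T,
\end{equation}
which gives the first claim. By~\eqref{eq:model}, $\E[\xi_t(x)\mid\F_t]=0$, so
the terms of $M_T(x)$ are orthogonal. Since
$\sum_x|\xi_t(x)|\le\sum_x\nu_t(x)\le n^2$,
\[
\Bigl(\E\max_x|M_T(x)|\Bigr)^2\le\sum_x\E M_T(x)^2
=\sum_{t<T}\E\sum_x\xi_t(x)^2\le n^4T.\qedhere
\]
\end{proof}

The largest error among the predictions made at time $T$ is
\[
\err=\max_{(q,q')\in A_T}\bigl|\gh(\psi_T(q,q'))-g(\psi_T(q,q'))\bigr|.
\]
We set $\err=\infty$ if any of these estimates is undefined, and $\err=0$ if
$A_T$ is empty.

\begin{thm}[Consistency]\label{thm:main}
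For every $T\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\PP(\err>\epsilon)\le\frac{m^2}{T}+2mn\sqrt{\frac{r_T}{\epsilon}} .
\end{equation}
In particular, if $b_T\to0$ and $\zeta_T\to0$, then the estimates for all query
pairs are defined with probability tending to one, and $\err\to0$ in
probability.
\end{thm}

\begin{proof}
Let $V_T=\#\{t<T:X_t=X_T\}$ and let $k\ge1$ be an integer. Whenever $X_t=X_T$,
every pair in $A_T$ also belongs to $A_t$ and has the same features at both
times. Thus $L_T(\psi_T(q,q'))\ge V_T$ for all $(q,q')\in A_T$, and
Lemma~\ref{lem:error} gives $\err\le U_T/k$ on the event $\{V_T\ge k\}$.
By Lemma~\ref{lem:visits} below and Markov's inequality,
\[
\PP(\err>\epsilon)\le\PP(V_T<k)+\PP(U_T>\epsilon k)
\le\frac{m^2k}{T}+\frac{n^2Tr_T}{\epsilon k}.
\]
Taking $k=\lceil(nT/m)\sqrt{r_T/\epsilon}\,\rceil$ gives~\eqref{eq:main}. If both
bandwidths tend to zero, so does $r_T$.
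\end{proof}

It remains to count visits. The case $k=1$ of the next lemma
is~\citep[Proposition~1.1]{NPZ}, and the averaging step is taken from its proof.

\begin{lem}\label{lem:visits}
For any time-homogeneous Markov chain on $m$ states, any initial law and any
integers $k,T\ge1$, we have $\PP(V_T<k)\le m^2k/T$.
\end{lem}

\begin{proof}
Write $\PP_z$ for the law of the chain started at $z$. The event $\{V_t<k\}$
occurs only at the first $k$ visits to each state, and so for at most $mk$ values
of $t$ on any path. Therefore $\sum_t\PP_z(V_t<k)\le mk$ for every $z$.

Now let $1\le t\le T$. If $V_T<k$, then $X_T$ occurs fewer than $k$ times among
$X_{T-t},\dots,X_{T-1}$. The Markov property at time $T-t$ gives
\[
\PP(V_T<k)\le\sum_z\PP(X_{T-t}=z)\,\PP_z(V_t<k)\le\sum_z\PP_z(V_t<k).
\]
Summing over $t=1,\dots,T$ yields $T\,\PP(V_T<k)\le m\cdot mk$.
\end{proof}

\begin{remark}
Theorem~5.2 of~\citep{SCJ} is the last assertion of Theorem~\ref{thm:main} for
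one query pair and $\zeta_T=0$. The bound~\eqref{eq:main} shows in addition that
$\err=O_P(T^{-1/2}+e^{-\Delta/b_T}+\zeta_T)$, uniformly in $g$, in $P$ and in the
initial law. Since $m$ can be exponential in $n^2$, it is not meant as a
practical guide to sample size.
\end{remark}

\section{Martingale Tools for Finite Chains}
\label{sec:tools}

The limiting variance of the estimator depends on where the chain settles, so
communication classes now enter for the first time. Fix a closed communication
class $C$ that is reached with positive probability. We use the standard fact
that a finite irreducible chain has a stationary distribution giving positive
mass to every state~\citep[Chapter~1]{LP}. Let $\pi$ be this distribution on $C$,
and write $\pi(\phi)=\sum_{z\in C}\pi(z)\phi(z)$. We call a quantity $o_P(1)$
\emph{on} $\{X_T\in C\}$ if its product with $\ind\{X_T\in C\}$ tends to zero in
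probability.

The first tool is the classical law of large numbers, which we prove through
Poisson's equation as in~\citep{GL}.

\begin{lem}\label{lem:lln}
For every real function $\phi$ on the state space,
$T^{-1}\sum_{t<T}\phi(X_t)=\pi(\phi)+o_P(1)$ on $\{X_T\in C\}$.
\end{lem}

\begin{proof}
A function $h$ on $C$ with $Ph=h$ is constant, because the chain cannot leave the
set where $h$ is largest. So the range of $I-P$, acting on functions on $C$, has
codimension one. As $\pi$ annihilates this range, the range equals
$\{f:\pi(f)=0\}$. Choose $h$ with $h-Ph=\phi-\pi(\phi)$ on $C$ and $h=0$
elsewhere. Then
\[
\sum_{t<T}(h-Ph)(X_t)=h(X_0)-h(X_T)+\sum_{t<T}\bigl[h(X_{t+1})-Ph(X_t)\bigr].
\]
The last sum has bounded orthogonal terms, so both sides are $O(\sqrt T)$ in
$L^2$. If the chain enters $C$ at a finite time $\tau$, the left side differs
from $\sum_{t<T}(\phi(X_t)-\pi(\phi))$ by $O(\tau)$. Now divide by $T$.
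\end{proof}

The second tool lets us condition on the final state. It applies to periodic and
aperiodic chains alike.

\begin{lem}\label{lem:terminal}
For each large $T$, let $(Z_t)_{0\le t\le T}$ be a complex $(\F_t)$-martingale,
which may depend on $T$. Suppose that $Z_0=1$, $|Z_t|\le K$ and
$|Z_{t+1}-Z_t|\le\kappa_T$, where $K$ is a constant and $\kappa_T\to0$. Then
$\E[(Z_T-1)\ind_B(X_T)]\to0$ for every set $B$ of states.
\end{lem}

\begin{proof}
Fix $\epsilon>0$, and let $\|\cdot\|$ be the largest absolute row sum of a
matrix. The powers of $P$ form a bounded set in a finite-dimensional space. Hence
there is an $R$ such that every power lies within $\epsilon$ of one of
$P^0,\dots,P^R$. For $T\ge3R$, choose $c\le R$ with
$\|P^{T-2R}-P^c\|\le\epsilon$, and put $\ell=T-2R-c$ and $a=R+c$. Then
$T=R+\ell+a$, with $\ell\ge0$ and $R\le a\le2R$. Multiplying by $P^{j-c}$ gives
\begin{equation}\label{eq:shift}
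\|P^{j+\ell}-P^j\|\le\epsilon\qquad\text{for all }j\ge R.
\end{equation}
Let $\mu$ be the initial law, and consider the martingale
$H_t=\PP(X_T\in B\mid\F_t)=(P^{T-t}\ind_B)(X_t)$, which takes values in $[0,1]$.
Using~\eqref{eq:shift} with $j=R$ and then with $j=a$, we get
\[
\E(H_{R+\ell}-H_R)^2
=\mu P^{R+\ell}\bigl[(P^{a}\ind_B)^2\bigr]
-\mu P^{R}\bigl[(P^{a+\ell}\ind_B)^2\bigr]\le\epsilon+2\epsilon .
\]
The variable $Z'=Z_{R+\ell}-Z_R$ is within $3R\kappa_T$ of $Z_T-1$. It is
$\F_{R+\ell}$-measurable and has mean zero given $\F_R$, so
$\E[Z'\ind_B(X_T)]=\E[Z'(H_{R+\ell}-H_R)]$. By the Cauchy--Schwarz inequality,
\[
\bigl|\E[(Z_T-1)\ind_B(X_T)]\bigr|\le3R\kappa_T+2K\sqrt{3\epsilon}.
\]
Let $T\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Weak Convergence of the Estimator}
\label{sec:weak}

Fix a feature value $x$ that can arise as a query in $C$, and drop it from the
notation $\nu_t$, $\xi_t$, $M_T$, $L_T$. Since $X_t$ determines $\nu_t$ and
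$(X_t,X_{t+1})$ determines $\xi_t$, there are functions $\nu$ and $v$ with
\[
\nu_t=\nu(X_t),\qquad \E[\xi_t^2\mid\F_t]=v(X_t).
\]
Our choice of $x$ means that $\nu$ is positive somewhere on $C$, so
$\pi(\nu)>0$. Put $w_x^2=\pi(v)/\pi(\nu)^2$ and $W_T(x)=\sqrt T(\gh(x)-g(x))$,
with $W_T(x)=0$ when the estimate is undefined.

\begin{proposition}\label{prop:clt}
Suppose that $\sqrt T\,\delta_T\to0$. For every $B\subseteq C$ and every real $u$,
\begin{equation}\label{eq:cf}
\E\bigl[e^{\ii uW_T(x)}\ind_B(X_T)\bigr]=e^{-u^2w_x^2/2}\,\PP(X_T\in B)+o(1).
\end{equation}
In particular, conditionally on $X_T\in C$, the variable $W_T(x)$ converges in
distribution to $\mathcal N(0,w_x^2)$.
\end{proposition}

\begin{proof}
Put $\theta=u/(\pi(\nu)\sqrt T)$. Since $\E M_T^2=O(T)$,
Equation~\eqref{eq:ratio} and Lemma~\ref{lem:lln} for $\phi=\nu$ show that
$uW_T(x)=\theta M_T+o_P(1)$ on $\{X_T\in C\}$. Since $|\xi_t|\le n^2$, Taylor's
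formula gives
\[
\E[e^{\ii\theta\xi_t}\mid\F_t]
=\exp\bigl(-\tfrac12\theta^2v(X_t)+O(T^{-3/2})\bigr)
\]
for large $T$, uniformly in $t$ and in the sample path. For $t\le T$, define the
martingale
\[
Z_t=\prod_{j<t}\frac{e^{\ii\theta\xi_j}}{\E[e^{\ii\theta\xi_j}\mid\F_j]}
=\exp\Bigl(\ii\theta M_t+\tfrac12\theta^2\sum_{j<t}v(X_j)+O(T^{-1/2})\Bigr).
\]
It is bounded uniformly in $T$, and each factor is $1+O(T^{-1/2})$. So
Lemma~\ref{lem:terminal} gives $\E[Z_T\ind_B(X_T)]=\PP(X_T\in B)+o(1)$. On the
other hand, Lemma~\ref{lem:lln} for $\phi=v$ gives
\[
Z_T=e^{\ii uW_T(x)+u^2w_x^2/2}+o_P(1)\qquad\text{on }\{X_T\in C\}.
\]
The error here is bounded, so we may take expectations over $\{X_T\in B\}$ and
obtain~\eqref{eq:cf}. For the last assertion take $B=C$, note that
$\PP(X_T\in C)$ increases to a positive limit, and use that convergence of
characteristic functions implies convergence in distribution.
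\end{proof}

\begin{remark}
The bandwidth condition holds if $b_T=o(1/\log T)$ and $\zeta_T=o(T^{-1/2})$,
which covers the bandwidths of~\citep[Proposition~7.1]{SCJ}. The conditioning
event there is $\{X_{T+1}\in C\}$ in our notation, and it differs from ours by an
event of vanishing probability.

The variances also agree. The limit in~\citep{SCJ} has variance
$\sigma_c^2/R_c^2$. In the notation of~\eqref{eq:ratio}, $R_c$ is the limiting
conditional mean of $(L_T+\beta)/(nT)$, and $\sigma_c^2$ is the limiting
conditional variance of $(M_T+\alpha)/(n\sqrt T)$. Lemma~\ref{lem:lln} gives
$R_c=\pi(\nu)/n$. Expanding $(M_t+\xi_t)^4$ gives
$\E M_{t+1}^4-\E M_t^4=O(t+1)$, so $\E M_T^4=O(T^2)$. The first two conditional
moments of $M_T/\sqrt T$ therefore converge to those of its limit law
$\mathcal N(0,\pi(v))$. Hence $\sigma_c^2=\pi(v)/n^2$ and
$\sigma_c^2/R_c^2=w_x^2$.
\end{remark}

\begin{remark}\label{rem:moving}
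The constants $\sigma_c$ and $R_c$ depend on the query, so we
read~\citep[Proposition~7.1]{SCJ} as a statement about a fixed query.
Equation~\eqref{eq:cf} also handles the moving query $\psi_T(q,q')$ of a pair
that always belongs to $A_T$. Partition $C$ according to the value of this query
and sum~\eqref{eq:cf} over the parts. This gives
\[
\E\bigl[e^{\ii uW_T(\psi_T(q,q'))}\bigm|X_T\in C\bigr]
=\sum_x\PP\bigl(\psi_T(q,q')=x\bigm|X_T\in C\bigr)\,e^{-u^2w_x^2/2}+o(1).
\]
The sum is the characteristic function of a mixture of centered normal laws.
Appendix~\ref{app:moving} shows that a single normal law cannot replace it in
general.
\end{remark}

\section{Related Work}
\label{sec:related}

The earlier work relevant here falls into two groups: analyses of this estimator,
and general results on inference for Markov chains.

The model, the estimator and the two limit theorems are due to Sarkar,
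Chakrabarti and Jordan. Their conference paper~\citep{SCJ12} has the shortest
earlier argument for consistency that we know of. It decomposes the state space,
quotes geometric ergodicity and exponential strong mixing, and leaves periodic
classes and the convergence of means to an appendix. The longer
paper~\citep{SCJ} gives these steps in detail and adds weak convergence by
Stein's method. Consistency could also be deduced by applying the ergodic theorem
in each closed class. That route rests on the theory of recurrence and a law of
large numbers, and it does not by itself give a bound uniform over chains. In
Section~\ref{sec:consistency}, Lemma~\ref{lem:visits} takes the place of this
theory.

The asymptotics of transition counts go back to Anderson and Goodman~\citep{AG},
and martingale methods for such problems to Billingsley~\citep{Bil}.
Lemma~\ref{lem:error} is a routine use of these ideas. The closest source for our
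proof is Norris, Peres and Zhai~\citep{NPZ}, who bound the probability that the
current state has never been seen. Lemma~\ref{lem:visits} extends their argument
from no earlier visits to fewer than $k$. What we add is the observation that
this extension is all the consistency theorem needs to know about the long-run
behavior of the chain. Hao, Orlitsky and Pichapati~\citep{HOP} have used the
first-visit bound in predicting Markov chains. Grabchak, Kelbert and
Paris~\citep{GKP} bound the probability of a given number of earlier visits for
irreducible aperiodic chains. Han, Jana and Wu~\citep{HJW} obtain optimal
prediction rates for stationary chains without mixing assumptions, using a
different estimator.

Finally, the devices behind our weak convergence proof are classical. The
martingale built from Poisson's equation is that of Gordin and
Lif\v{s}ic~\citep{GL}. Dividing by conditional characteristic functions is a
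standard way to prove martingale central limit theorems; see Jacod, K\l opotowski
and M\'emin~\citep{JKM}. Lemma~\ref{lem:terminal} is in the spirit of R\'enyi's
mixing limit theorems~\citep{Renyi}, with a conditioning event that moves with
$T$.

\section{Conclusions}
\label{sec:conc}

The kernel link predictor is consistent because its accumulated noise grows like
$\sqrt T$, while the current state has typically been seen a number of times
proportional to $T$. Each fact has a proof of a few lines that is valid for every
finite chain. The class structure of the chain is needed only for the limiting
distribution.

\appendix
\section{Appendix}

The two examples below explain how we have read the statements of~\citep{SCJ}.
The proofs above do not depend on them.

\subsection{The counts in Section~\ref{sec:model}}
\label{app:counts}

In~\citep{SCJ} the symbols $\eta$ and $\eta^+$ also denote the entries of a
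datacube, which are described as counts of node pairs in a neighborhood. Our
results allow datacubes of this kind. But if the counts averaged by the estimator
also included pairs whose first endpoint is not $i$, consistency could fail.

Take two nodes and a single pair feature, and let the neighborhood of $i$ consist
of $i$ and the nodes reachable from it. Let every graph have the single edge
$1\to2$. Counting all ordered pairs of distinct nodes, the datacubes
$(\eta,\eta^+)$ of nodes $1$ and $2$ are $(2,1)$ and $(0,0)$. The
model~\eqref{eq:model} holds with $g=1$ at the first datacube and $g=0$ at the
second. The ratio of the kernel-weighted sums of $\eta^+$ and $\eta$ is $1/2$ for
every $T$, although the pair $(1,2)$ links with probability one. The
estimator~\eqref{eq:est} does converge to one for this pair.

\subsection{The moving query in Section~\ref{sec:weak}}
\label{app:moving}

Take two nodes whose two directed edges evolve independently, with both pairs in
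$A_t$. Let $s_t(i,j)=Y_t(i,j)$, $g(0,\cdot)=1/2$, $g(1,\cdot)=0$ and $\zeta_T=0$.
There is one closed class, and $\PP(Y_T(1,2)=1)\to1/3$. Queries with $s=1$ have
$v=0$ and hence $w_x=0$. Queries with $s=0$ have $v=\nu/4$ and hence $w_x>0$. The
mixture in Remark~\ref{rem:moving} therefore has an atom at zero whose mass tends
to $1/3$, and its other components have variances bounded away from zero. So it
does not converge to a normal law.

\end{document}
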